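# EXACT REGULARIZATION CAN BE LOST IN EVERY SEMIDEFINITE FORMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex program with a sharp minimum is regularized exactly by every real-valued convex function that is bounded below. We show that this property can be lost in every formulation of the program as a semidefinite program, and we determine the size of the loss for two families of examples. For each positive multiple $\gamma$ of four, we construct a convex program in $19$ variables that has a sharp minimum, but for which the least growth exponent among all semidefinite formulations, of any size, is exactly $\gamma$. A second family has $3k+7$ variables, a formulation of size $O(k)$, and least exponent $\gamma=2^k$. In every formulation, Tikhonov regularization of all the variables is inexact for an open set of centers. If the formulation has a bounded solution set, then for these centers the regularized solution with parameter $\delta$ is at distance of order at least $\delta^{1/(\gamma-1)}$ from that set, and one formulation attains this order. Thus, for these programs, no reformulation with a bounded solution set improves the exponent in the error bound of Friedlander and Tseng (2007).

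**Key words.** convex program, semidefinite program, exact regularization, weak sharp minimum, error bound, extended formulation, sums of squares

## 1. Introduction.

A convex program is often solved by introducing auxiliary variables until it becomes a semidefinite program (SDP). The SDP may then be regularized, for example to make its solution unique or its dual smooth. There are many ways to choose the auxiliary variables, and one might hope that a well-behaved problem always has a well-behaved formulation. We show that this is false, and that the gap between the two is unbounded even in a fixed dimension.

Consider the convex program

$$\text{(P)}\qquad \underset{x}{\text{minimize}}\quad f(x):=x_1+\cdots+x_n\quad\text{subject to}\quad x\in\mathcal C,$$

where $\mathcal C\subseteq[0,1]^n$ is a compact convex set containing the origin. A *semidefinite formulation* of (P) consists of a set $\mathcal D=\{y\in\mathbb R^N\mid A(y)\succeq0\}$, where $A$ is an affine map into real symmetric matrices, and an affine map $\pi$ with $\pi(\mathcal D)=\mathcal C$. It gives the equivalent problem

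$$\text{(Q)}\qquad \underset{y}{\text{minimize}}\quad g(y):=f(\pi(y))\quad\text{subject to}\quad y\in\mathcal D,$$

whose optimal value is zero and whose solution set we denote by $\mathcal F$. The regularized problem is

$$(\mathrm Q_\delta)\qquad \underset{y}{\text{minimize}}\quad g(y)+\delta\phi(y)\quad\text{subject to}\quad y\in\mathcal D,$$

where $\phi$ is convex and $\delta>0$. The regularization is *exact* if the solutions of $(\mathrm Q_\delta)$ lie in $\mathcal F$ for all sufficiently small $\delta$.

Friedlander and Tseng [7], extending work of Mangasarian and Meyer [9], prove that linear programs are regularized exactly by every coercive convex function. They also show [7, Theorem 5.1] that the growth condition

$$g(y)\ge\tau\operatorname{dist}(y,\mathcal F)^\gamma\quad\text{for all}\quad y\in\mathcal D, \tag{1.1}$$

with $\tau>0$ and *growth exponent* $\gamma\geq1$, implies that the regularized solutions satisfy $\operatorname{dist}(y_\delta,\mathcal F)=O(\delta^{1/(\gamma-1)})$ when $\gamma>1$. The case $\gamma=1$ is that of a weak sharp minimum [5], and then the regularization is exact.

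By this measure (P) is as well behaved as possible, because $f(x)=\|x\|_1$ on $\mathcal C$. If a regularization function has Lipschitz constant $L$ on $\mathcal C$ in the one-norm, then the origin remains the unique solution for all $\delta<1/L$. We ask how much of this behavior can be retained by the best choice of (Q).

Earlier lower bounds address different questions. Song, Shi, and Jiang [16] show that the exponent $1/(\gamma-1)$ is attained, using the objective $|x|^\gamma$. There the slow growth belongs to the original problem. Sturm [17] gives semidefinite systems with exponentially bad error bounds, and Pataki [12] parametrizes all SDPs that lack strict complementarity. These results concern a given SDP, and do not exclude a better formulation with other auxiliary variables. Yu, Li, and Pong [18, Corollary 3.3] show that, under a compactness assumption, a Kurdyka–Łojasiewicz exponent passes from a lifted convex problem to the original one. Our results rule out a converse. The obstructions we know of that apply to all formulations concern their existence [4, 6, 15], their size [8], or the order of their blocks [1]. To our knowledge, no gap between the growth exponent of a problem and those of all its semidefinite formulations has been published.

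### 1.1. Outline.

In §2 we state our main theorem and derive its consequences for regularization. The proof of the theorem has three parts.

*Forced monomials (§3).* We associate convex sets with a polynomial $\ell$. If a monomial of low degree occurs in every expression of $\ell$ as a sum of squares, with fractional exponents allowed, then every formulation of such a set has slow growth.

*Two polynomials (§4).* We construct polynomials with few terms in which such a monomial is forced.

*Matching formulations (§5).* We define the sets $\mathcal C$ through explicit formulations that attain the lower bound.

### 1.2. Assumptions and notation.

No restriction is placed on $N$, on the order of $A$, or on the real data of a formulation. Linear constraints, second-order cone constraints, and several matrix inequalities can all be absorbed into $A$. Unmarked norms are Euclidean or Frobenius norms. We use the basic properties of semialgebraic sets [3] freely.

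We also use the following fact. If an affine matrix function $A$ is positive semidefinite on a convex set $\mathcal E$, and $y^\circ\in\operatorname{ri}\mathcal E$, then

$$\ker A(y^\circ)\subseteq\ker A(y)\quad\text{for all}\quad y\in\operatorname{aff}\mathcal E. \tag{1.2}$$

Indeed, for $\zeta\in\ker A(y^\circ)$ the affine function $\zeta^TA(\cdot)\zeta$ is nonnegative on $\mathcal E$ and zero at $y^\circ$, so it vanishes on $\mathcal E$. Hence $A(\cdot)\zeta$ vanishes on $\mathcal E$ and on its affine hull.

## 2. Main results.

It is easy to spoil a sharp minimum by a poor formulation. Take $\mathcal C=[0,1]$, $\pi(y)=y_k$, and

$$\mathcal D=\{(y_0,\dots,y_k)\mid y_{j-1}^2\le y_j\le1,\ j=1,\dots,k\}.$$

Then (1.1) requires $\gamma\ge2^k$. Here the defect disappears when the auxiliary variables are discarded. The following theorem gives problems for which no change of formulation removes it.

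**THEOREM 2.1.** *Suppose that either*

(I) *$n=19$ and $\gamma$ is a positive multiple of four; or*

(II) *$n=3k+7$ and $\gamma=2^k$ for an integer $k\ge1$.*

*Then there is a compact convex set $\mathcal C\subseteq[0,1]^n$, containing the origin, with the following properties.*

(a) *Problem* (P) *has a semidefinite formulation in which $\mathcal D$ is compact, $\mathcal F=\{0\}$, and* (1.1) *holds with exponent $\gamma$. Apart from bounds on the variables, it has two matrix inequalities of orders $\gamma+6$ and $\gamma+4$ in case* (I)*, and $k+2$ matrix inequalities of order three in case* (II).

(b) *For every semidefinite formulation of* (P) *there are a constant $K>0$ and points $y^\sigma\in\mathcal D$, defined for all small $\sigma>0$, such that*

$$g(y^\sigma)\le K\sigma^\gamma\qquad\text{and}\qquad\|y^\sigma-\bar y^\sigma\|\ge\sigma, \tag{2.1}$$

*where $\bar y^\sigma$ is the projection of $y^\sigma$ onto $\operatorname{aff}\mathcal F$. The unit vectors $d_\sigma:=(y^\sigma-\bar y^\sigma)/\|y^\sigma-\bar y^\sigma\|$ converge as $\sigma\downarrow0$.*

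The proof occupies §§3–5. By (2.1), no formulation satisfies (1.1) with an exponent less than $\gamma$, even if the inequality is required only on a level set $\{y\in\mathcal D\mid g(y)\le\epsilon\}$ with $\epsilon>0$. The least growth exponent over all formulations is therefore exactly $\gamma$, whereas that of (P) is one.

Slow growth does not by itself imply inexact regularization, as the example in [7, §8] shows. The next theorem uses the stronger information in (2.1), where distance is measured to the affine hull of $\mathcal F$.

**THEOREM 2.2.** *Let $\mathcal C$ and $\gamma$ be as in Theorem 2.1, and fix any semidefinite formulation of* (P)*. Let $y_\delta$ solve $(\mathrm Q_\delta)$ with $\phi(y)=\frac12\|y-\widehat y\|^2$.*

(a) *There is a nonempty open set $\mathcal Y\subseteq\mathbb R^N$ such that, for every $\widehat y\in\mathcal Y$ and every $\delta>0$, the point $\pi(y_\delta)$ does not solve* (P)*. If $\mathcal F$ is a singleton, then $\mathcal Y$ is an open half-space.*

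(b) *If $\mathcal F$ is bounded, then for every $\widehat y\in\mathcal Y$ there is a $c>0$ such that, for all small $\delta>0$,*

$$\operatorname{dist}(y_\delta,\mathcal F)\ge c\,\delta^{1/(\gamma-1)}\qquad\text{and}\qquad\|\pi(y_\delta)\|_1\ge c\,\delta^{\gamma/(\gamma-1)}. \tag{2.2}$$

(c) *For the formulation in Theorem 2.1*(a) *and every $\widehat y$, the reverse of both inequalities in* (2.2) *holds with another constant.*

*Proof.*

Part (a). Let $d=\lim d_\sigma$, and let $\mathcal L$ be the subspace parallel to $\operatorname{aff}\mathcal F$. Then $d$ is a unit vector in $\mathcal L^\perp$. The set

$$\mathcal Y:=\{y^\circ+u\mid y^\circ\in\operatorname{ri}\mathcal F,\ u\in\mathcal L^\perp,\ u^Td>0\}$$

is nonempty and open, and is a half-space if $\mathcal F$ is a singleton. Fix $\widehat y=y^\circ+u\in\mathcal Y$ and put $\theta=u^Td$. Up to an additive constant, $\phi$ equals

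$$\phi_0(y):=\tfrac12\|y-y^\circ\|^2-u^T(y-y^\circ).$$

Let $V(\delta)$ be the minimum of $g+\delta\phi_0$ over $\mathcal D$. Because $\phi_0\ge0$ on $\mathcal F$, it suffices to show that $V(\delta)<0$.

By (1.2), $\ker A(y^\circ)\subseteq\ker A(\bar y^\sigma)$. Hence there is an $\epsilon_\sigma\in(0,1]$ with $A(y^\circ)\succeq\epsilon A(\bar y^\sigma)$ for all $\epsilon\in[0,\epsilon_\sigma]$. For these $\epsilon$,

$$A\big(y^\circ+\epsilon(y^\sigma-\bar y^\sigma)\big)=A(y^\circ)-\epsilon A(\bar y^\sigma)+\epsilon A(y^\sigma)\succeq0.$$

The value of $g$ at this feasible point is $\epsilon g(y^\sigma)$, because $g$ vanishes on $\operatorname{aff}\mathcal F$. Taking $\epsilon=\epsilon_\sigma\sigma/\|y^\sigma-\bar y^\sigma\|$ and using (2.1) gives

$$y^\circ+\epsilon_\sigma\sigma d_\sigma\in\mathcal D\qquad\text{and}\qquad g(y^\circ+\epsilon_\sigma\sigma d_\sigma)\le\epsilon_\sigma K\sigma^\gamma.$$

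Choose $\sigma_0>0$ so that $y^\sigma$ is defined and $u^Td_\sigma-\sigma/2\ge\theta/2$ for all $\sigma\le\sigma_0$. With $\sigma=\min\{\sigma_0,(\delta\theta/(4K))^{1/(\gamma-1)}\}$, we obtain

$$V(\delta)\le\epsilon_\sigma\sigma\big(K\sigma^{\gamma-1}-\delta\theta/2\big)\le-\epsilon_\sigma\sigma\delta\theta/4<0. \tag{2.3}$$

Part (b). If $\mathcal F$ is bounded, then so are the level sets of $g$ on $\mathcal D$ [14, Theorem 8.7]. Thus $y^\sigma$ and $\bar y^\sigma$ are bounded, and $\epsilon_\sigma$ can be chosen independently of $\sigma$. By (2.3), there is a $c_1>0$ such that, for small $\delta$,

$$c_1\delta^{\gamma/(\gamma-1)}\le-V(\delta)\le\delta u^T(y_\delta-y^\circ)\le\delta\|u\|\operatorname{dist}(y_\delta,\mathcal F). \tag{2.4}$$

This proves the first inequality.

The function $V$ is semialgebraic and negative, so $V(\delta)=-(c_2+o(1))\delta^\eta$ for some $c_2>0$ and some $\eta$. By (2.4), $\eta\le\gamma/(\gamma-1)$. Also, $g(y_\delta)\le-\delta\phi_0(y_\delta)\le\delta\|u\|^2/2$. Compactness of the level sets gives $\operatorname{dist}(y_\delta,\mathcal F)\to0$, and then (2.4) implies $\eta>1$. Because $y_\delta$ is feasible for $(\mathrm Q_{\delta/2})$, we have $2V(\delta/2)\le g(y_\delta)+V(\delta)$. Therefore

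$$\|\pi(y_\delta)\|_1=g(y_\delta)\ge2V(\delta/2)-V(\delta)=c_2\big(1-2^{1-\eta}+o(1)\big)\delta^\eta,$$

which proves the second inequality.

Part (c). This is the argument of [7, Theorem 5.1]. If $L$ is a Lipschitz constant of $\phi$ on $\mathcal D$, then comparison with the feasible point $0$ gives $\tau\|y_\delta\|^\gamma\le g(y_\delta)\le\delta L\|y_\delta\|$. Both bounds follow. ∎

The estimate $\|\pi(y_\delta)\|_1=O(\delta)$ holds without any growth condition. For large $\gamma$, (2.2) shows that it is nearly the best available, although the error is measured only in the original variables.

### 2.1. Unbounded solution sets.

Boundedness of $\mathcal F$ cannot be dropped from Theorem 2.2(b) when $\gamma>2$. To the formulation in Theorem 2.1(a), add a variable $\nu\ge0$ and the second-order cone constraint $\|y\|^2\le\nu g(y)$. The result is again a formulation of (P), with solution set $\{0\}\times[0,\infty)$. It has quadratic growth on every bounded set. The Tikhonov regularized solutions stay bounded, so the argument for part (c) puts them within $O(\delta)$ of the solution set. Theorems 2.1(b) and 2.2(a) still apply, so even this formulation does not restore exactness.

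## 3. Forced monomials.

Let $\xi=(t,\xi_2,\dots,\xi_p)$ range over the positive orthant. A *generalized polynomial* is a finite real linear combination of monomials $\xi^b$ with $b\in\mathbb Q^p$. Distinct monomials are linearly independent on every nonempty open set. A *decomposition* of a polynomial $\ell$ is an identity $\ell=\sum_iG_i^2$ with finitely many generalized polynomials $G_i$. We say that $\ell$ *forces* a monomial if, in every decomposition, that monomial has a nonzero coefficient in some $G_i$.

Write

$$\ell(\xi)=\ell_0+\sum_{i=1}^n\ell_i\xi^{a_i}\qquad\text{and}\qquad x(\xi)=(\xi^{a_1},\dots,\xi^{a_n}),$$

where the $\xi^{a_i}$ are the nonconstant monomials of $\ell$. We consider sets $\mathcal C$ that satisfy

$$x(\xi)\in\mathcal C\quad\text{for all}\quad\xi\in(0,1]^p, \tag{3.1}$$

$$\ell_0+\sum_{i=1}^n\ell_i\rho^{a_i}x_i\ge0\quad\text{for all}\quad x\in\mathcal C,\ \rho\in(0,\infty)^p. \tag{3.2}$$

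The argument in this section builds on two known ideas. The first is that a semidefinite formulation expresses all valid linear inequalities as sums of squares from one finite-dimensional space of functions. This is due to Scheiderer [15] and is closely related to the factorization theorem of [8]; we use the semialgebraic form given by Fawzi [6]. The second is that rescaling the variables leads to sums of squares with fractional exponents. Bodirsky, Kummer, and Thom [4] use this to show that certain cones have no formulation. The additional step here relates the monomials in a decomposition to the distance from the solution set.

We begin with a standard valuation argument, which we include for completeness. Fix $w\in(0,\infty)^p$ with entries that are linearly independent over $\mathbb Q$. For $\lambda\in(0,\infty)^p$ and $s>0$, write $s^w=(s^{w_1},\dots,s^{w_p})$ and $\lambda s^w=(\lambda_1s^{w_1},\dots,\lambda_ps^{w_p})$. Call a function $\psi$ on $(0,1]^p$ *negligible* if, for each $\lambda$, we have $\psi(\lambda s^w)=0$ for all small $s$.

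**LEMMA 3.1.** *Let $\psi:(0,1]^p\to\mathbb R$ be semialgebraic.*

(a) *As $s\downarrow0$, $\psi(s^w)$ has a limit in $[-\infty,\infty]$.*

(b) *If $\psi$ is not negligible, then there are $c\ne0$ and $b\in\mathbb Q^p$ such that*

$$\psi(\lambda s^w)=s^{w^Tb}\big(c\lambda^b+o(1)\big)\quad\text{for each fixed }\lambda. \tag{3.3}$$

(c) *Every finite-dimensional space of such functions is spanned, modulo negligible functions, by functions $\psi_1,\dots,\psi_J$ that satisfy* (3.3) *with $c=1$ and distinct exponents $b_1,\dots,b_J$.*

*Proof.* A nonzero polynomial has a unique exponent $a$ that minimizes $w^Ta$. The corresponding coefficient determines the sign of the polynomial at $\lambda s^w$ for small $s$. Thus a semialgebraic condition on $\xi$ either holds at $\lambda s^w$ for all small $s$, or fails for all small $s$, and the alternative does not depend on $\lambda$.

Part (a). Apply this observation to the conditions $\psi(\xi)>c$ for $c\in\mathbb R$.

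Part (b). By the observation, $\psi(s^w)$ has a fixed nonzero sign for small $s$. The graph of $\psi$ lies in the zero set of a nonzero polynomial, so there is a nontrivial identity $\sum c_{a,j}\xi^a\psi(\xi)^j=0$. By part (a), the ratio of any two of its terms has a limit along $s^w$. Divide the identity by a term of largest order. Because the sum is zero, some other term has a finite nonzero limiting ratio to that term.

Hence $\xi^{a-a'}\psi^{j-j'}$ has a finite nonzero limit along $s^w$ for some $(a,j)\ne(a',j')$. The independence of the entries of $w$ rules out $j=j'$. With $b=(a'-a)/(j-j')$, it follows that $\psi(\xi)/\xi^b$ has a finite limit $c\ne0$ along $s^w$. Each condition $|\psi(\xi)/\xi^b-c|<\epsilon$ is semialgebraic, so the limit is the same along $\lambda s^w$.

Part (c). Functions with distinct exponents in (3.3) are linearly independent, so only finitely many exponents occur in the space. Choose one function with $c=1$ for each. Given a non-negligible member of the space, subtract a multiple of a chosen function to cancel its leading term. The result is negligible or has a larger value of $w^Tb$, so repetition terminates. ∎

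**THEOREM 3.2.** *Suppose that $t^\kappa$ is the only nonconstant monomial of $\ell$ that involves $t$ alone, and that $\ell$ forces $t^\beta$, where $\beta>0$. If the set $\mathcal C$ in* (P) *satisfies* (3.1) *and* (3.2)*, then the conclusion of Theorem 2.1*(b) *holds with $\gamma=\kappa/(2\beta)$.*

*Proof.* Fix a formulation. Let the columns of $U$ be an orthonormal basis for the range of $A$ at a point of $\operatorname{ri}\mathcal D$, and put $B(y)=\operatorname{diag}(U^TA(y)U,1)$. By (1.2),

$$\mathcal D=\{y\in\operatorname{aff}\mathcal D\mid B(y)\succeq0\},$$

and this system is strictly feasible. By conic duality [2], every affine function that is nonnegative on $\mathcal D$ agrees on $\operatorname{aff}\mathcal D$ with $\operatorname{tr}(ZB(y))$ for some $Z\succeq0$. The last diagonal entry of $B$ absorbs the infimum of the function.

For $\xi\in(0,1]^p$, let $y(\xi)$ be the least-norm point of $\mathcal D$ with $\pi(y)=x(\xi)$. It exists by (3.1). Both $y(\xi)$ and $R(\xi):=B(y(\xi))^{1/2}$ are semialgebraic. Choose the rationally independent weights so that $w_1=1$ and $w_i>\kappa$ for $i\ge2$. Then

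$$g(y(s^w))=\sum_{i=1}^n s^{w^Ta_i}\le ns^\kappa\quad\text{for}\quad s\le1. \tag{3.4}$$

Apply Lemma 3.1(c) to the span of the entries of $R$. This gives constant matrices $R_j$ such that $R-\sum_jR_j\psi_j$ has negligible entries.

We first extract a decomposition of $\ell$. By (3.2) with $\rho=s^{-w}$, there is a symmetric matrix $Q_s$ such that

$$\ell_0+\sum_{i=1}^n\ell_is^{-w^Ta_i}\pi(y)_i=\|Q_sB(y)^{1/2}\|^2\quad\text{for all}\quad y\in\mathcal D. \tag{3.5}$$

Put $H_j(s)=s^{w^Tb_j}Q_sR_j$, and evaluate (3.5) at $y(\lambda s^w)$. For each fixed $\lambda$ and all small $s$,

$$\ell(\lambda)=\Big\|\sum_{j=1}^JH_j(s)\big(\lambda^{b_j}+o(1)\big)\Big\|^2. \tag{3.6}$$

Choose $J$ points $\lambda$ at which the $J\times J$ matrix of values $\lambda^{b_j}$ is nonsingular. At these points, (3.6) bounds $J$ linear combinations of the $H_j(s)$, and their coefficient matrix has a nonsingular limit. Hence each $H_j(s)$ is bounded as $s\downarrow0$. Along a sequence $s\downarrow0$ on which they all converge, say to $H_j$, we obtain

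$$\ell(\lambda)=\Big\|\sum_{j=1}^JH_j\lambda^{b_j}\Big\|^2\quad\text{for all}\quad\lambda\in(0,\infty)^p.$$

This is a decomposition of $\ell$. Because $\ell$ forces $t^\beta$, there is an index $j$ with $b_j=(\beta,0,\dots,0)$ and $H_j\ne0$. For this index, $Q_sR_j=s^{-\beta}H_j(s)$ is unbounded.

Now fix $y^\circ\in\operatorname{ri}\mathcal F$. Since $\pi(y^\circ)=0$, (3.5) gives $\|Q_sB(y^\circ)^{1/2}\|^2=\ell_0$ for all $s$. If the range of $R_j$ were contained in that of $B(y^\circ)$, then $R_j=B(y^\circ)^{1/2}M$ for some matrix $M$, and $Q_sR_j$ would be bounded. Thus there is a vector $\zeta\in\ker B(y^\circ)$ with $\zeta^TR_j\ne0$.

In the expansion

$$\zeta^TR(s^w)=\sum_{i=1}^J\zeta^TR_i\,s^{w^Tb_i}(1+o(1)),$$

the powers of $s$ are distinct, and the smallest one with a nonzero coefficient is at most $\beta$. Consequently, for some $c>0$ and all small $s$,

$$\zeta^TB(y(s^w))\zeta=\|\zeta^TR(s^w)\|^2\ge cs^{2\beta}.$$

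The function $\zeta^TB(\cdot)\zeta$ is affine, and by (1.2) it vanishes on $\operatorname{aff}\mathcal F$. Therefore $\operatorname{dist}(y(s^w),\operatorname{aff}\mathcal F)\ge c's^{2\beta}$ for some $c'>0$. Set $\sigma=c's^{2\beta}$ and $y^\sigma=y(s^w)$. Together with (3.4), this gives (2.1). The components of $d_\sigma$ are bounded semialgebraic functions of $\xi$ evaluated at $s^w$, so they converge by Lemma 3.1(a). ∎

## 4. Two polynomials.

To apply Theorem 3.2 we need a sum of squares in which low powers of $t$ cancel, but cannot be avoided by choosing other squares. We obtain this rigidity from additional variables $z$, in which the polynomial is quadratic.

We use the usual Newton polytope argument [13] in the following form. If $P=\sum_iG_i^2$ is nonzero and $\omega\in\mathbb R^p$, then

$$2\max\{\omega^Tb\mid\xi^b\text{ occurs in some }G_i\}=\max\{\omega^Ta\mid\xi^a\text{ occurs in }P\}. \tag{4.1}$$

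This holds for generalized polynomials, because the squares of the parts of largest weight cannot sum to zero. In particular, if $P$ is a polynomial of degree two in $z$, then every exponent $\alpha$ of $z$ in the $G_i$ satisfies

$$\alpha\ge0\qquad\text{and}\qquad\textstyle\sum_j\alpha_j\le1. \tag{4.2}$$

**LEMMA 4.1.** *Let $r_1,\dots,r_q$ be real polynomials in one variable $v$ that are positive on an open interval $I\subseteq(0,\infty)$. Suppose that each has a simple nonzero root that is not a root of any of the others. Let $G(v,z)=\sum_\alpha h_\alpha(v)z^\alpha$ be a generalized polynomial whose exponents $\alpha$ satisfy* (4.2)*. If $G(v,r(v))=0$ on $I$, then $G$ is affine in $z$.*

*Proof.* Each function $T_\alpha(v)=h_\alpha(v)r(v)^\alpha$ continues analytically from a point of $I$ along any path in the complex plane that avoids zero and the roots of the $r_j$. Take a loop that winds once around the designated root of $r_j$, and not around any other excluded point. Continuation along it multiplies $T_\alpha$ by $\exp(2\pi\mathrm i\alpha_j)$. Continuing the identity $\sum_\alpha T_\alpha=0$ along products of these loops gives

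$$\sum_\alpha\exp(2\pi\mathrm i\,\alpha^T\nu)\,T_\alpha=0\quad\text{for all}\quad\nu\in\mathbb Z^q.$$

A noninteger vector that satisfies (4.2) lies in $[0,1)^q\setminus\{0\}$, so it is not congruent modulo $\mathbb Z^q$ to any other vector that satisfies (4.2). Distinct characters of $\mathbb Z^q$ are linearly independent. Hence $T_\alpha=0$, and thus $h_\alpha=0$, for every noninteger $\alpha$. The integer vectors that satisfy (4.2) are zero and the coordinate vectors. ∎

### 4.1. An exponential gap.

We treat case (II) first, because it is simpler. It uses repeated squaring, as does Sturm's example [17]. Let

$$r_j=1-2t^{2^j}\quad(j=1,\dots,k),\qquad r_{k+1}=1+t,\qquad r_{k+2}=1-t,$$

and define

$$\ell(t,z)=\sum_{j=1}^k(z_j-r_j)^2+2(z_{k+1}-r_{k+1})^2+2(z_{k+2}-r_{k+2})^2. \tag{4.3}$$

The terms free of $z$ telescope to $k+4+4t^{2^{k+1}}$. Each $z_j$ occurs in three monomials. Thus $\ell$ has $n=3k+7$ nonconstant monomials, and $\kappa=2^{k+1}$.

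**LEMMA 4.2.** *The polynomial* (4.3) *forces $t$.*

*Proof.* Let $\ell=\sum_iG_i^2$. The $r_j$ are positive on $(0,1/2)$, and their roots $2^{-1/2^j}$, $-1$, and $1$ satisfy the hypothesis of Lemma 4.1. Each $G_i$ vanishes at $z=r(t)$. Hence

$$G_i=\sum_jc_{ij}(t)\big(z_j-r_j(t)\big)$$

for generalized polynomials $c_{ij}$. Comparing the terms quadratic in $z$ shows that the matrix $\big(\sum_ic_{ij}c_{il}\big)_{j,l}$ equals $\operatorname{diag}(1,\dots,1,2,2)$. By (4.1), the $c_{ij}$ are constants. The coefficient of $t$ in $G_i$ is therefore $c_{i,k+2}-c_{i,k+1}$, and the squares of these coefficients sum to four. ∎

### 4.2. An unbounded gap in fixed dimension.

For case (I), the cancellation must be arbitrarily long while the number of terms stays fixed. The following polynomial was suggested by the nonfree projective modules over quaternion polynomials of Ojanguren and Sridharan [10], and by the associated quadratic forms of Parimala [11]. The proof does not use those results.

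Let $m=\gamma/2$, which is even, and put

$$r_1=1-t^mv,\qquad r_2=t^m+v,\qquad r_3=t^m-v,\qquad r_4=1+t^mv.$$

Define

$$\begin{aligned}\ell(t,v,z)={}&(1+t)(z_1^2+z_2^2)+t(1+t)(z_3^2+z_4^2)\\&-2(r_1z_1+r_2z_2)-2t(r_3z_3+r_4z_4)+(1+t^{2m})(1+v^2).\end{aligned} \tag{4.4}$$

There are eight monomials quadratic in $z$, eight linear in $z$, and three other nonconstant monomials. Thus $n=19$ and $\kappa=2m$.

Put $X_j=(1+t)z_j-r_j$. Because $r_1^2+r_2^2=r_3^2+r_4^2=(1+t^{2m})(1+v^2)$,

$$(1+t)\ell=X_1^2+X_2^2+t(X_3^2+X_4^2). \tag{4.5}$$

Because $m$ is even, the quotients

$$q_1:=\frac{r_1-r_3}{1+t}=(v+1)\frac{1-t^m}{1+t},\qquad q_2:=\frac{r_2-r_4}{1+t}=(v-1)\frac{1-t^m}{1+t}$$

are polynomials of degree $m-1$ in $t$. Multiply (4.5) by $1+t$, apply the identity $(1+t)(X^2+tY^2)=(X+tY)^2+t(X-Y)^2$ to the pairs $(X_j,X_{j+2})$, and divide by $(1+t)^2$. This yields the decomposition

$$\ell=\sum_{j=1}^2\Big[(z_j+tz_{j+2}-r_{j+2}-q_j)^2+\big(t^{1/2}(z_j-z_{j+2}-q_j)\big)^2\Big]. \tag{4.6}$$

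**LEMMA 4.3.** *The polynomial* (4.4) *forces $t^{1/2}$.*

*Proof.* Let $\ell=\sum_iG_i^2$. For fixed $t\in(0,1)$, the polynomials $r_j/(1+t)$ in $v$ are positive on $(0,t^m)$ and have the distinct simple roots $t^{-m}$, $-t^m$, $t^m$, and $-t^{-m}$. By (4.5), each $G_i$ vanishes at $z=r/(1+t)$. Lemma 4.1 shows that $G_i$ is affine in $z$ for each such $t$, and hence identically. Thus there are generalized polynomials $c_{ij}$ and $h_i$ in $(t,v)$ with

$$G_i=\sum_{j=1}^4c_{ij}z_j-h_i\qquad\text{and}\qquad(1+t)h_i=\sum_{j=1}^4c_{ij}r_j. \tag{4.7}$$

Comparing the terms quadratic in $z$ gives

$$\Big(\sum_ic_{ij}c_{il}\Big)_{j,l}=\operatorname{diag}(1+t,\ 1+t,\ t+t^2,\ t+t^2). \tag{4.8}$$

By (4.1), $c_{ij}$ does not involve $v$. Its exponents of $t$ lie in $[0,1/2]$ for $j=1,2$, and in $[1/2,1]$ for $j=3,4$. Let $\mu_{ij}$ be its coefficient of $t^{1/2}$.

In the second identity of (4.7), keep only the terms whose exponent of $t$ lies in $\frac12+\mathbb Z$. If $t^{1/2}\widetilde h_i$ denotes this part of $h_i$, then

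$$(1+t)\widetilde h_i=\sum_{j=1}^4\mu_{ij}r_j. \tag{4.9}$$

Only integer powers of $t$ occur here, so we may substitute $v=1$ and $t=-1$. At this point $r=(0,2,0,2)$, and hence $\mu_{i4}=-\mu_{i2}$.

Comparing lowest powers of $t$ in (4.9) shows that $\widetilde h_i$ has no negative powers of $t$, and that its constant term is

$$\mu_{i1}+\mu_{i4}=\mu_{i1}-\mu_{i2}.$$

Up to sign, this is the coefficient of $t^{1/2}$ in $G_i$. Finally, (4.8) gives $\sum_i(c_{i1}-c_{i2})^2=2+2t$. The coefficient of $t$ on the left is $\sum_i(\mu_{i1}-\mu_{i2})^2$, so these differences cannot all vanish. ∎

## 5. Matching formulations.

We now define the sets $\mathcal C$ by moment matrices and complete the proof.

*Proof of Theorem 2.1.* In case (I), let $\ell$ be given by (4.4), and consider the two lists of monomials

$$(1,t,\dots,t^m,\ v,tv,\dots,t^mv,\ z_1,z_2,tz_3,tz_4),$$

$$t^{1/2}\,(1,t,\dots,t^{m-1},\ v,tv,\dots,t^{m-1}v,\ z_1,z_2,z_3,z_4).$$

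Their lengths are $\gamma+6$ and $\gamma+4$. In case (II), let $\ell$ be given by (4.3), and consider the $k+2$ lists

$$(1,t^{2^j},z_j)\quad(j=1,\dots,k),\qquad(1,z_{k+1},z_{k+2}),\qquad(t,z_{k+1},z_{k+2}).$$

In both cases $\ell$ has a decomposition in which each $G_i$ is a linear combination of the monomials of one list. In case (I) this is (4.6). In case (II), the last two terms of (4.3) sum to

$$(z_{k+1}+z_{k+2}-2)^2+(z_{k+1}-z_{k+2}-2t)^2.$$

Introduce a variable $y[\chi]$ for each nonconstant monomial $\chi$ that is a product of two members, possibly equal, of one list. Put $y[1]=1$. For each list $(\chi_1,\chi_2,\dots)$, form the matrix with entries $y[\chi_i\chi_j]$. Let $\mathcal D$ be the set of $y\in[0,1]^N$ for which all these matrices are positive semidefinite, and define

$$\pi(y)=\big(y[\xi^{a_1}],\dots,y[\xi^{a_n}]\big)\qquad\text{and}\qquad\mathcal C=\pi(\mathcal D).$$

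The set $\mathcal D$ is compact and convex and contains the origin. Hence the same is true of $\mathcal C\subseteq[0,1]^n$.

Part (a). Let $y\in\mathcal D$ and write $g=g(y)$. It suffices to show that

$$\|y\|_\infty\le g^{1/\gamma}. \tag{5.1}$$

This is clear if $g\ge1$, so suppose that $g<1$. Every variable that corresponds to a monomial of $\ell$ is at most $g$.

In case (I), the $2\times2$ principal minors show that each of the sequences $u_i=y[t^i]$ and $u_i=y[t^iv^2]$, $i=0,\dots,\gamma$, satisfies $u_i^2\le u_{i-1}u_{i+1}$ for $0<i<\gamma$. Either all its interior terms vanish, or all its terms are positive and their logarithms form a convex sequence. Hence

$$y[t^i]\le g^{i/\gamma}\quad(1\le i\le\gamma)\qquad\text{and}\qquad y[t^iv^2]\le g\quad(0\le i\le\gamma).$$

In case (II), the minors give $y[t^{2^j}]^2\le y[t^{2^{j+1}}]$ for $1\le j\le k$, and hence

$$y[t^{2^j}]\le g^{2^{j-1}/\gamma}\quad(1\le j\le k+1).$$

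All the remaining nonconstant diagonal entries correspond to monomials of $\ell$.

Thus, in both cases, every nonconstant diagonal entry is at most $g^{1/\gamma}$. In a matrix that contains the diagonal entry $y[1]$, every other diagonal entry is at most $g^{2/\gamma}$. Each off-diagonal entry is bounded by the geometric mean of two diagonal entries, and (5.1) follows. Therefore $\mathcal F=\{0\}$, and (1.1) holds with $\tau=N^{-\gamma/2}$.

Part (b). For $\xi\in(0,1]^p$, setting $y[\chi]=\chi(\xi)$ gives a point of $[0,1]^N$ whose matrices are positive semidefinite of rank one. This proves (3.1).

For $\rho\in(0,\infty)^p$, the polynomial $\ell(\rho_1\xi_1,\dots,\rho_p\xi_p)$ also has a decomposition in which each square uses one list. Expand this identity and replace every monomial $\chi$ by $y[\chi]$. Each square becomes a value of the quadratic form of one of the matrices, so it is nonnegative for $y\in\mathcal D$. This proves (3.2).

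By Lemmas 4.3 and 4.2, Theorem 3.2 applies with $(\kappa,\beta)=(2m,1/2)$ in case (I) and with $(\kappa,\beta)=(2^{k+1},1)$ in case (II). In both cases $\kappa/(2\beta)=\gamma$. ∎

## 6. Discussion.

The examples do not depend on a special choice of objective. If $f$ is replaced by $c^Tx$ with all $c_i>0$, then $\mathcal F$ is unchanged and $g$ changes by at most a constant factor on $\mathcal D$. Theorems 2.1 and 2.2 therefore hold for an open set of cost vectors, and a small perturbation of the original costs does not help.

Theorem 2.1 also bounds the singularity degree. Sturm [17] shows that if a feasible semidefinite system has singularity degree $d$, then on bounded sets a constraint violation $\epsilon$ implies a distance $O(\epsilon^{1/2^d})$ to its solution set. Apply this to the system $A(y)\succeq0$, $g(y)=0$. If $\mathcal F$ is bounded, then so are the points in (2.1), and hence $d\ge\log_2\gamma$. In case (II), every formulation with a bounded solution set thus needs at least $k=(n-7)/3$ facial reduction steps for this system.

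The loss of exactness comes from regularizing the auxiliary variables. A function of $\pi(y)$ alone remains an exact regularization function, but it is not strongly convex in all the variables of (Q). Tikhonov regularization centered at a point of $\mathcal F$ is also exact, but requires knowing a solution. Theorem 2.2 shows that no formulation makes it exact for every center.

We do not claim that $19$ is the least dimension in which the gap is unbounded, and we do not know what that dimension is. Our proof also depends on the sum-of-squares structure of the semidefinite cone. It gives no lower bound for formulations that use other cones, such as the exponential cone.
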